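# Friend or Foe on Every Graph: Population Protocols can Detect Any Number of Communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a population protocol that detects the communities of any graph that is close to a disjoint union of expanders. The number of communities, their sizes and the node degrees are arbitrary and unknown. An adversary may also insert and delete a small constant fraction of the edges, which can destroy every spectral gap.

Each node computes a label of $m=O(\log n)$ bits. With high probability, outside a set of outliers of small volume, any two nodes of the same community have nearly equal labels, and any two nodes of different communities are at Hamming distance close to $m/2$. The protocol takes $n\,\mathrm{polylog}(n)$ interactions and $O(\log n)$ bits of local memory. The memory bound is optimal.

The result follows from a theorem that assumes nothing about the graph. Almost all edges join nodes with similar labels. At the same time, for every partition that cuts few edges, the nodes whose labels resemble that of a typical node have hardly more volume than its part.

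**Keywords:** Community Detection, Population Protocols, Robust Clustering, Averaging Dynamics.

## 1 Introduction

### 1.1 The model and the problem

A population protocol is run by $n$ anonymous agents placed on a graph $G=(V,E)$ without isolated nodes. In each round a uniformly random edge is activated, with a random orientation $(u,v)$, and its endpoints update their states by a common randomized rule. Nodes know $n$. They have no global clock, do not know their degrees, and cannot choose whom to meet.

Becchetti, Clementi, Natale, Pasquale, Raghavendra and Trevisan [1] showed that such agents can learn to tell friend from foe. Their graph is regular and consists of two expanders of equal size, joined by a cut that holds a fraction $O(1/\log^2 n)$ of the edges. They proposed extending the result to a constant number of balanced communities and to almost-regular graphs.

The networks that motivate the model are less orderly. They have communities at many scales, skewed degrees, a constant fraction of edges between communities, and damaged regions inside them. We ask whether any of these features is a real obstacle, and show that none is.

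Throughout, $w=1/(2|E|)$ and $\pi_u=w\deg(u)$. The *volume* of a set $C$ is $\pi(C)=\sum_{u\in C}\pi_u$. In a regular graph this is the fraction of nodes in $C$. Logarithms are natural, $n$ is large, and "w.h.p." means with probability $1-O(1/n)$.

### 1.2 Our contribution

For labels $h_u,h_v\in\{-1,1\}^m$, let $\mathrm{dist}(h_u,h_v)$ be their Hamming distance divided by $m$, and let $\mathrm{corr}(u,v)=1-2\,\mathrm{dist}(h_u,h_v)$. The next definition extends the one in [1] to arbitrary partitions.

**Definition 1 (Community sensitive labeling).** A labeling is *$\alpha$-community sensitive* for a partition of $V$ if there is a set $\tilde V$ of volume at least $1-\alpha$ such that, for all $u,v\in\tilde V$:

- $\mathrm{dist}(h_u,h_v)\le\alpha$ if $u$ and $v$ lie in the same part;
- $|\mathrm{dist}(h_u,h_v)-1/2|\le\alpha$ otherwise.

**Definition 2 (Clustered graphs).** $G$ is *$(\gamma,\delta)$-clustered* if there is a graph $H$ on $V$ with $|E\,\triangle\,E(H)|\le\delta|E|$ whose connected components all have conductance at least $\gamma$. These components are the *communities*.

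Conductance at least $\gamma$ means that a subset holding at most half of the total $H$-degree of its component has at least $\gamma$ times its own total $H$-degree in outgoing $H$-edges.

Our first result (Theorem 4) is that, for all constants $\alpha,\gamma>0$, one protocol computes an $\alpha$-community sensitive labeling of every $(\gamma,\delta)$-clustered graph, where $\delta=\mathrm{poly}(\alpha\gamma)$. The tolerance $\delta$ and the bounds on time and memory do not depend on the number of communities, their sizes or the degrees. One graph may contain a community of $n/2$ nodes together with $\Omega(n)$ communities of constant size. Since different communities need different labels, the memory bound of $O(\log n)$ bits cannot be improved.

This is a consequence of our main result (Theorem 3), which holds on **every** graph. It gives a single labeling that keeps almost all edges short and is, in a precise sense, as fine as every sparse partition.

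Simulating the protocol gives a sequential algorithm that reads $n\,\mathrm{polylog}(n)$ random edges and runs in $n\,\mathrm{polylog}(n)$ time. We know of no earlier near-linear-time algorithm with the guarantee of Theorem 4, in any model.

There are two limitations. The exponent of the polylogarithm is a large absolute constant, so the protocol of [1] is faster on its own class of graphs. Also, $\delta$ is a small constant, so we do not treat dense cuts near a detection threshold.

## 2 Related work

**Population protocols.** The later version [2] of [1] also handles dense cuts, still for two equal communities in a regular graph. Mallmann-Trenn, Musco and Musco [3] compute the top $k$ eigenvectors with an asynchronous form of Oja's algorithm and recover two equal communities in block models. Their time bound is polynomial in $k$ and in the inverse eigenvalue gaps, and their nodes switch between phases simultaneously. These analyses do not allow adversarial deletions inside communities.

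**Synchronous protocols.** Several communities have been treated when their sizes are balanced [4], and when the graph is volume-regular [5]. Both results need a spectral gap.

**Sequential algorithms.** Sinop [6] recovers $k$ clusters of arbitrary sizes in polynomial time with no loss in $k$, assuming a gap after the $k$-th eigenvalue or closeness to a union of expanders in spectral norm. Editing a small fraction of the edges can violate both assumptions. The clustering oracles of [7, 8] assume that every cluster induces an expander. Peng's oracle [9] tolerates edge modifications in bounded-degree graphs, with an error that grows with $k$. Robust algorithms for block models, such as [10, 11], start from a random graph.

**Ideas that we borrow.** Averaging random values, taking signs and repeating comes from [1]. Embedding a graph by low-pass filtering of random signals appears in [12]. Deriving spreading from an operator norm bound is the isotropy argument of [13]. Trace potentials that track the suppression of small sparse cuts appear in [14]. Gaussian processes with frozen coordinates are used in [15, 16], and Schatten norms are used for random matrix products in [17].

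### 2.1 Other potential approaches

Two natural attempts help to motivate the protocol.

Plain averaging needs about $\log n$ steps to smooth a large community. In that time it also erases cuts of conductance much larger than $1/\log n$.

A filter with a flat pass band preserves those cuts. However, an adversary can nearly detach many small sets. The resulting localized eigenvectors also pass the filter, and their tails can drown the signal of a large community, whose entries are only of order $n^{-1/2}$.

We therefore raise the amplitude of the filtered noise gradually, and let a node *retire* once it has collected one unit of variance. Small structures fill up and retire while their tails are still harmless. Larger ones fill up later.

## 3 The averaging-based population protocol

Fix $\varepsilon\in[1/\log n,\,1/2]$. Let $r=\lceil C_0\varepsilon^{-4}\rceil$ for a large constant $C_0$, and set
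$$\rho=1/r,\qquad \nu=\log^{-20}n,\qquad q=\lceil\log_2(50\nu^{-1}\log n)\rceil,\qquad b=\lceil 20\cdot2^q\log n\rceil .$$
The filter is the polynomial
$$f(\lambda)=\Big(1-\big(1-(1-\lambda)^r\big)^q\Big)^{2b},$$
of degree $D=2rqb$. It is nonincreasing on $[0,1]$ and maps $[0,1)$ into $(0,1]$. The quantity $1-(1-\lambda)^r$ is at least $1/2$ for $\lambda\ge\rho$ and at most $1/4$ for $\lambda\le\rho/4$. Hence, on $[0,1]$,
$$f(\lambda)\le n^{-40}\ \text{ if }\lambda\ge\rho,\qquad\text{and}\qquad f(\lambda)\ge1-\nu-4\lambda/\rho. \tag{1}$$
Set also
$$\eta=\frac{\nu^2}{8D^2},\qquad I=\lceil\log_{1+\eta}n^2\rceil,\qquad a_{ij}=(1+\eta)^{i+j-2I},\qquad Q=\lceil\nu^{-2}\log^2n\rceil .$$

The label consists of the results of $m=\lceil 60\varepsilon^{-2}\log n\rceil$ consecutive runs of Algorithm 1. The step Average and the number $n_u$ are defined below.

```
Algorithm 1: Bit (at node u)
load := 0; out := 0
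for i = 1..I:                                    (ramp i)
  for j = 1..2I, unless retired:                 (stage ij)
    run Filter(a_ij) Q+1 times, obtaining x(1), ..., x(Q+1)
    load := load + (x(1)^2 + ... + x(Q)^2)/Q
    out  := out + x(Q+1)
    if load >= 1: retire
return sgn(out)

Filter(a)
x := g * sqrt(a/n_u), with g a fresh standard Gaussian
repeat b times:
  x' := x
  repeat q times: x' := x' - (result of r Average steps on x')
  x := x - x'
return x
```

A retired node shows the value $0$ to its neighbors until the current ramp ends. It is then *invisible* until the next run of Bit.

The whole computation consists of $T=2mI^2(Q+1)rqb$ Average steps. Put
$$\sigma=\nu/T^2,\qquad \kappa=\nu\sigma/T,\qquad \theta=\kappa^4,\qquad \Lambda=\lceil\kappa^{-9}\rceil .$$
Apart from the amplitudes $a_{ij}$, all parameters and their inverses are at most $\mathrm{polylog}(n)$.

**The clock.** Each interaction is declared a *clock event* with probability $1/3$ and a *data event* otherwise. Clock events decide when a node *fires*, that is, starts its computation.

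```
Algorithm 2: Clock (at each endpoint u of a clock event {u,v})
initially N_u = y_u = J_u = 0
mu  := (y_u + y_v)/2, using the values before the event
N_u := N_u + 1
J_u := J_u + y_u * N_u^(-1 - 1/log n)
if N_u >= Lambda: y_u := theta + (1 - theta) * mu
if N_u^(1/log n) * J_u >= 1 for the first time: fire; n_u := N_u
```

**The Average step.** After firing, $u$ is *running* while its phase $c_u=N_u/n_u$ lies in $[1,2)$. This interval is divided into $T$ equal slots, one for each step. Let $\psi$ equal $1$ on $[0,\kappa]$, equal $0$ on $[2\kappa,\infty)$, and be linear in between.

Suppose that a data event $(u,v)$ occurs while $u$ is unretired and in the middle third of a slot, and $v$ is running and visible. Then $u$ adds
$$\frac{3T}{4n_u}\;\psi\big(|\log(c_u/c_v)|\big)\,(x_v-x_u) \tag{2}$$
to an accumulator, where $x_u,x_v$ are the values the two nodes are currently averaging. At the end of the slot, $u$ adds the accumulator to $x_u$ and clears it.

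Stored numbers are rounded to multiples of $n^{-40}$ and capped in absolute value at $n^{20}$. Besides its label, a node thus holds a constant number of $O(\log n)$-bit registers.

## 4 Protocol analysis and the main result

### 4.1 The main theorem and an overview of the analysis

Given a partition of $V$, write $C(u)$ for the part containing $u$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $G$ be any graph without isolated nodes, and let $1/\log n\le\varepsilon\le1/2$. The protocol uses $O(\varepsilon^{-2}\log n)$ bits per node. W.h.p., from round $n\,\mathrm{polylog}(n)$ onward, its labels satisfy both of the following.

**(a)** The average of $\mathrm{corr}(u,v)$ over the edges of $G$ is at least $1-\varepsilon$.

**(b)** For every partition of $V$ that cuts at most $c\varepsilon^{12}|E|$ edges, there is a set $V_0$ with $\pi(V_0)\ge1-\varepsilon$ such that
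$$\sum_{v\in V_0}\pi_v\,\big(|\mathrm{corr}(u,v)|-\varepsilon\big)_+^2\;\le\;\pi(C(u))\qquad\text{for all }u\in V_0 .$$

For example, the nodes of $V_0$ whose correlation with $u$ is at least $1-\varepsilon$ have volume at most $(1-2\varepsilon)^{-2}\pi(C(u))$. There is no additive error, so the bound is informative for parts of every size.

**Theorem 4.** Let $\alpha,\gamma\in(0,1]$, and suppose that $\varepsilon=\frac\gamma2(\alpha/14)^6$ is at least $1/\log n$. On every $(\gamma,c\varepsilon^{12})$-clustered graph, the protocol w.h.p. computes an $\alpha$-community sensitive labeling within $n\,\mathrm{polylog}(n)$ rounds.

Section 4.2 derives Theorem 4 from Theorem 3. Section 4.3 studies the covariance that exact filters would produce, for an arbitrary order of retirements. Section 4.4 controls sampling noise and asynchrony. Section 4.5 completes the proof.

### 4.2 A sufficient condition for community sensitive labeling

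Theorem 4 follows from the next lemma, since the partition into communities cuts only edges of $E\setminus E(H)$.

**Lemma 5.** Let $G$ be $(\gamma,\delta)$-clustered with $\delta\le\varepsilon$, and let $s=\sqrt{2\varepsilon/\gamma}\le1/5$. If a labeling satisfies (a), and satisfies the conclusion of (b) for the communities, then it is $14s^{1/3}$-community sensitive.

*Proof.* Let $g_C$ be the coordinatewise majority of the labels in community $C$, weighted by $H$-degree. Applying the conductance bound to the minority set of each coordinate gives
$$\sum_u\deg_H(u)\,\mathrm{dist}(h_u,g_{C(u)})\le\frac1\gamma\sum_{\{u,v\}\in E(H)}\mathrm{dist}(h_u,h_v)\le\frac{(\varepsilon/2+\delta)|E|}{\gamma}.$$
Passing to $G$-degrees adds at most $2\delta|E|$. Thus $\sum_u\pi_u\,\mathrm{dist}(h_u,g_{C(u)})\le s^2$.

Let $V_1$ consist of the nodes $u\in V_0$ with $\mathrm{dist}(h_u,g_{C(u)})\le s$. Then $\pi(V\setminus V_1)\le2s$, and two nodes of $V_1$ in the same community are at distance at most $2s$.

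For every community $C$ that meets $V_1$, choose $u_C\in C\cap V_1$. Apply (b) to $u_C$ and subtract the terms with $v\in C\cap V_1$:
$$\sum_{v\in V_1\setminus C}\pi_v\big(|\mathrm{corr}(u_C,v)|-\varepsilon\big)_+^2\le\pi(C)-(1-5s)^2\pi(C\cap V_1)\le10s\,\pi(C)+\pi(C\setminus V_1).$$
The right-hand sides sum to at most $12s$, however many communities there are.

Delete from $V_1$ every $v$ with $|\mathrm{corr}(u_C,v)|>\varepsilon+s^{1/3}$ for some $C\not\ni v$. This removes volume at most $12s^{1/3}$. For surviving nodes $u\in C$ and $v\notin C$, the triangle inequality through $u_C$ gives
$$|\mathrm{dist}(h_u,h_v)-1/2|\le(\varepsilon+s^{1/3})/2+2s\le3s^{1/3}.\qquad\square$$

### 4.3 The evolution of the state: Exact filters

Here and in Section 4.4.1 we consider one run of Bit on a set $B\subseteq V$. The set carries node weights $\omega_u$ and symmetric edge weights $W_{uv}\ge0$ with
$$\omega_u\ge\Lambda/2,\qquad \sum_vW_{uv}\le\omega_u,\qquad \Omega:=\omega(B)<n^2. \tag{3}$$
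Section 4.4.2 will supply these sets and weights.

Fix any history of retirements. Let $U_i$ and $A_{ij}$ be the sets of unretired nodes at the start of ramp $i$ and of stage $ij$. An *exact* Average step is
$$x_u\leftarrow x_u+\frac1{4\omega_u}\sum_{v\in U_i}W_{uv}(x_v-x_u)\qquad(u\in A_{ij}),$$
where $x=0$ outside $A_{ij}$. In the coordinates $z_u=\sqrt{\omega_u}\,x_u$, this step multiplies by $\mathrm{Id}-L_{ij}$. Here $L_{ij}$ is the symmetric matrix on $A_{ij}$ with
$$z^{\top}L_{ij}z=\frac14\sum_{\{u,v\}\subseteq U_i}W_{uv}(x_u-x_v)^2. \tag{4}$$
Its spectrum lies in $[0,1/2]$. Within a ramp, $L_{i,j+1}$ is a principal submatrix of $L_{ij}$.

With exact steps and $n_u=\omega_u$, Filter returns a Gaussian vector $z$ with covariance
$$Y_{ij}=a_{ij}f(L_{ij}),$$
which we extend by zero to $B$. Choose vectors $X_u^{ij}$ with
$$\langle X^{ij}_u,X^{ij}_v\rangle=Y_{ij}(u,v)/\sqrt{\omega_u\omega_v}.$$
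The *profile* $X_u$ is their concatenation over all stages. The total mass is
$$M=\sum_u\omega_u|X_u|^2=\sum_{i,j}\operatorname{tr}Y_{ij}.$$

Let $e_u\ge0$ be the least number such that $|X_u|\le1+e_u$ and, if $u$ retires, $|X_u|\ge1-e_u$. Put $\mathcal E=\sum_u\omega_ue_u^2$.

A node might collect a great deal of variance in its last stage. The first lemma shows that little mass is collected in this way overall. Let $o_u=|X_u^{ij}|$ if $u$ retires in stage $ij$, and $o_u=0$ if it never retires.

**Lemma 6 (Overshoot).** $\sum_u\omega_uo_u^2\le\nu^2(M+1)$.

*Proof.* Let $F(\lambda)=\int_\lambda^1f$. It is convex because $f$ is nonincreasing. For $\lambda\le1/2$, Markov's polynomial inequality (Appendix A) gives $|f'|\le4D^2f(\lambda)$ on $[\lambda,1]$. Hence
$$f(\lambda)/(8D^2)\le F(\lambda)\le f(\lambda)\qquad(0\le\lambda\le1/2). \tag{5}$$

Fix a ramp and drop the index $i$. Let $y$ range over an orthonormal eigenbasis of $L_{j+1}$, extended by zero. Jensen's inequality gives $F(y^\top L_jy)\le y^\top F(L_j)y$. Summing over $y$,
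$$\operatorname{tr}F(L_{j+1})\le\sum_{u\in A_{j+1}}F(L_j)(u,u).$$
Let $\Phi_j=a_j\operatorname{tr}F(L_j)$ and $O_j=\sum_{u\in A_j\setminus A_{j+1}}Y_j(u,u)$. Using (5),
$$\Phi_{j+1}\le(1+\eta)\Big(\Phi_j-\frac{O_j}{8D^2}\Big)\le\Phi_j+\eta\operatorname{tr}Y_j-\frac{O_j}{8D^2}.$$
This includes $j=2I$, with $\Phi_{2I+1}\ge0$ defined from the nodes that survive the ramp.

Since $a_{i1}\le2/n^2$, we have $\Phi_1\le2/n$. Summing over all stages and ramps,
$$\sum_u\omega_uo_u^2\le8D^2(\eta M+2I/n)\le\nu^2(M+1).\qquad\square$$

**Lemma 7 (Edges are short).** $\sum_{\{u,v\}}W_{uv}|X_u-X_v|^2=O(\sqrt\rho\,\Omega+\mathcal E/\sqrt\rho)$.

*Proof.* For an edge $\{u,v\}$, let $X'_u,X'_v$ be the profiles truncated after the last ramp $i$ with $u,v\in U_i$. Put $d_{uv}=|X_u'-X_v'|$. By (1), $\lambda f(\lambda)\le\rho f(\lambda)+n^{-40}$. So (4) gives
$$\sum_{\{u,v\}} W_{uv}d_{uv}^2=4\sum_{i,j}\operatorname{tr}(L_{ij}Y_{ij})\le4\rho(M+1).$$

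If the truncation removes anything, then one endpoint, say $u$, retired during that last ramp. Thus $X_u=X'_u$ and $|X_v'|\ge1-e_u-d_{uv}$. The other endpoint has little room left:
$$|X_v|^2-|X_v'|^2\le2(1+e_v)(e_u+e_v+d_{uv})\le\sqrt\rho\,(1+e_v)^2+\frac{(e_u+e_v+d_{uv})^2}{\sqrt\rho}.$$
Moreover $|X_u-X_v|^2=d_{uv}^2+|X_v|^2-|X_v'|^2$. Sum over the edges, using (3) and $M\le2\Omega+2\mathcal E$. $\square$

The next lemma says that a set with a small boundary is almost full by the time the total amplitude reaches its weight.

**Lemma 8 (Filling).** For every nonempty $C\subseteq B$ there is an orthogonal projection $P_C$ such that:

(i) $\sum_{v\in B}\omega_v\langle P_Cy,X_v\rangle^2\le\omega(C)$ for every unit vector $y$;

(ii) for every $\beta\in(0,1)$,
$$\sum_{u\in C}\omega_u|P_CX_u|^2\ge(1-\beta-3\nu)\,\omega(C)-\frac{W(C,B\setminus C)+\nu\,\omega(C)}{\beta\rho}-2\sum_{u\in C}\omega_ue_u .$$

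*Proof.* Let $\ell_i$ be the sum of the amplitudes in ramps $1,\dots,i$. Then
$$\ell_1\le4/\eta\le\eta\,\omega(C),\qquad \ell_{i+1}-\ell_i=\eta\ell_i+\ell_1,\qquad \ell_I\ge n^2>\omega(C).$$
Let $i^*$ be the last index with $\ell_{i^*}\le\omega(C)$. Each ramp up to $i^*+1$ has total amplitude at most $2\eta\,\omega(C)$, so $\ell_{i^*}\ge(1-2\eta)\omega(C)$. Let $P_C$ project onto the coordinates of the first $i^*$ ramps.

The Gram matrix of the vectors $\sqrt{\omega_v}P_CX_v$ is $\sum_{i\le i^*}\sum_jY_{ij}$. Since $f\le1$, its norm is at most $\ell_{i^*}$. This proves (i).

For (ii), suppose first that the nodes of $C$ still unretired after ramp $i^*$ have weight less than $\beta\omega(C)$. Every other $u\in C$ has $|P_CX_u|^2=|X_u|^2\ge1-2e_u$, and (ii) follows.

Otherwise, call a ramp $i\le i^*$ *quiet* if the nodes of $C$ that retire in it have weight at most $\nu\omega(C)$. At most $1/\nu$ of these ramps are not quiet. The quiet ones therefore have total amplitude between $(1-2\nu)\omega(C)$ and $\omega(C)$.

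In a stage of a quiet ramp, let $C'=C\cap A_{ij}$, and let $y$ be the unit vector proportional to $(\sqrt{\omega_u}\,\mathbf 1_{u\in C'})_u$. An edge from $C'$ to $U_i\setminus C'$ either leaves $C$ or ends at a node of $C$ that retired in this ramp. By (4),
$$y^\top L_{ij}y\le\frac{W(C,B\setminus C)+\nu\omega(C)}{4\beta\,\omega(C)}.$$
Since $Y_{ij}$ is positive semidefinite, (1) gives
$$\sum_{u\in C}Y_{ij}(u,u)\ge y^\top Y_{ij}y\ge a_{ij}\big(1-\nu-4\,y^\top L_{ij}y/\rho\big).$$
Summing over the stages of quiet ramps proves (ii). $\square$

Both forms of retirement are used here. Showing the value $0$ gives the monotonicity in Lemma 6. Becoming invisible afterwards stops retired nodes from adding to the boundary in Lemma 8.

### 4.4 The evolution of the state: Analysis in probability

We ignore the cap on register values until Section 4.5.

#### 4.4.1 A second moment bound for the noisy filter

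The filter may shrink its input by a factor polynomial in $n$, while each step has only inverse polylogarithmic accuracy. We need the error to be small relative to the *output*.

For a random vector $z\in\mathbb R^k$ and $p\in[2,\infty]$, define
$$\|z\|_p=\Big(\tfrac1k\operatorname{tr}\big(\mathbb E\,zz^\top\big)^{p/2}\Big)^{1/p}.$$
This is the normalized Schatten $p$-norm of the operator that sends a square-integrable random variable $\xi$ to $\mathbb E[\xi z]$. It is therefore a norm, and it is nondecreasing in $p$.

Write $|R|_p$ for the normalized Schatten norm of a deterministic matrix $R$. Hölder's inequality [18] gives
$$\|Rz\|_{p''}\le|R|_p\,\|z\|_{p'}\qquad\text{when }1/p''=1/p+1/p'. \tag{6}$$
Also, the normalized $\ell_{p/2}$ norm of the vector $(\mathbb Ez_u^2)_u$ is at most $\|z\|_p^2$, with equality if $\mathbb E\,zz^\top$ is diagonal.

A procedure $z\mapsto z'$ *applies $R$ with error $s$* if
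$$\|z'-Rz\|_p\le s\,(\|z\|_p+n^{-20})\qquad\text{for all }p\in[2,\infty].$$
Call the execution on $B$ *accurate* if $n_u=(1\pm O(\sigma))\omega_u$ and every Average step applies $\mathrm{Id}-L_{ij}$ with error $\sigma$, using fresh randomness. Expectations within a run of Filter are conditional on all earlier runs.

**Lemma 9.** In an accurate execution, let $x$ be the result of a run of Filter in stage $ij$. Let $\bar x$ be the result of the exact filter on the same Gaussians. Then
$$\mathbb E\sum_u\omega_u(x_u-\bar x_u)^2=O(D^2\sigma^2)\,\big(\operatorname{tr}Y_{ij}+n^{-16}\big).$$

*Proof.* Write $a=a_{ij}\in[n^{-4},2n^2]$ and $k=|A_{ij}|$. Let
$$R=\mathrm{Id}-\big(\mathrm{Id}-(\mathrm{Id}-L_{ij})^r\big)^q,$$
so that $Y_{ij}=aR^{2b}$. All matrices formed along the way are contractions. Composing procedures for contractions with errors $s$ and $s'$ gives error $(1+s)(1+s')-1$. Subtracting a result from its input leaves the error unchanged. So one outer iteration of Filter applies $R$ with error $\sigma'=2rq\sigma$.

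Let $\zeta=\max(|R|_{2b},\,n^{-10/b})$, which lies in $[1/2,1]$. Let $z_t$ be the vector after $t$ outer iterations. We measure its error in a norm that changes with $t$:
$$E_t=\frac{\|z_t-\sqrt a\,R^tg\|_{2b/t}}{\sqrt a\,\zeta^t},\qquad 0\le t\le b,$$
where $2b/0=\infty$. We have $E_0=O(\sigma)$, $\|R^tg\|_{2b/t}\le\zeta^t$ and $\sqrt a\,\zeta^t\ge n^{-20}$. By (6) and monotonicity in $p$,
$$E_{t+1}\le E_t+(\sigma'/\zeta)(E_t+2).$$
Hence $E_b=O(b\sigma')=O(D\sigma)$. The expectation in the lemma equals $ka\zeta^{2b}E_b^2$, and $ka\zeta^{2b}\le\operatorname{tr}Y_{ij}+n^{-16}$. $\square$

Let $\xi_u$ be the value that $\mathrm{out}_u$ would have if the last filter of each stage were exact. These filters do not affect retirements. So, given the retirement history, $\xi$ is a centered Gaussian vector with covariances $\langle X_u,X_v\rangle$.

**Lemma 10.** In an accurate execution, both $\mathbb E\,\mathcal E$ and $\mathbb E\sum_u\omega_u(\mathrm{out}_u-\xi_u)^2$ are $O(\nu^2\Omega)$.

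*Proof.* By the chi-square tail bound and a union bound, the following holds except with probability $e^{-\Omega(\log^2n)}$. At every node and stage, the root mean square of the first $Q$ exact values is $(1\pm\nu)|X_u^{ij}|$. The exceptional event contributes negligibly, because $M$ and $\mathcal E$ are always at most $n^{O(1)}$.

Let $\tilde e_u^2$ be the sum, over all stages, of the mean squared error of these $Q$ values at $u$. By the triangle inequality, at the end of every stage $\sqrt{\mathrm{load}_u}$ is within $\tilde e_u+n^{-10}$ of its counterpart computed from exact values. The term $n^{-10}$ covers rounding.

The load is below $1$ before the retirement stage and at least $1$ after it. Therefore
$$e_u\le3\nu+2\tilde e_u+o_u .$$
Lemmas 6 and 9 now give $\mathbb E\,\mathcal E=O(\nu^2)(\Omega+\mathbb EM)$. Since $M\le2\Omega+2\mathcal E$, we obtain $\mathbb EM=O(\Omega)$ and the first bound.

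There are at most $T$ stages. By Cauchy–Schwarz and Lemma 9, the second quantity is $O(TD^2\sigma^2)(\mathbb EM+1)=O(\nu^2\Omega)$. $\square$

#### 4.4.2 Dealing with asynchrony and unknown degrees

Let rounds occur at the points of a Poisson process of rate $3/2$. Then each edge carries clock events at rate $w$, and each oriented edge carries data events at rate $w$. All these processes are independent.

Let $\tau_u$ be the firing time of $u$, and let $t^*=n\Lambda/(\theta\nu)=n\,\mathrm{polylog}(n)$. Activation rates may differ by polynomial factors. Nevertheless, most neighbors fire almost together.

**Lemma 11.** W.h.p. all of the following hold.

(i) $N_u(t)=(1\pm\kappa^3)\pi_ut$ whenever $t\le n^2$ and $N_u(t)\ge\Lambda$.

(ii) The nodes with $\tau_u>10t^*$ have volume $O(\nu)$.

(iii) All but an $O(\nu)$ fraction of the edges satisfy $|\log(\tau_u/\tau_v)|\le\kappa$.

*Proof.* Part (i) follows from Chernoff bounds on arrival times and a union bound, since $\kappa^6\Lambda\ge\log^2n$. Likewise, for every $t\in[\Lambda/2,n^2]$ at most $t$ clock events occur by time $t$. Rounding therefore changes the sums below by $O(n^{-37})$, which we omit.

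*Part (ii).* An event after which both counters are at least $\Lambda$ raises $\sum_uy_u$ by $2\theta(1-\mu)$. There are at most $n\Lambda$ other events, and each lowers the sum by at most $1$. Since $\sum_uy_u\le n$, the total of $1-\mu$ over all events is $O(n\Lambda/\theta)$. Passing to the compensator (Appendix A),
$$\int_0^{n^2}\sum_u\pi_u(1-y_u(s))\,ds=O(n\Lambda/\theta)=O(\nu t^*). \tag{7}$$

Let $Z_u(t)=N_u(t)^{1/\log n}J_u(t)$ be the quantity that triggers firing, and define
$$\bar Z_u(t)=\int_1^t y_u(s)\,(t/s)^{1/\log n}\,\frac{ds}s .$$
For $t\le n^2$, the power in the integrand lies in $[1,e^2]$. By (i), $y_u$ vanishes before time $\Lambda/(2\pi_u)$, and
$$Z_u(t)=(1\pm O(\kappa^3))\;t^{1/\log n}\sum_s\frac{y_u(s-)}{\pi_u\,s^{1+1/\log n}},$$
where $s$ ranges over the clock events of $u$ in $[\Lambda/(2\pi_u),t]$. This sum minus its compensator has jumps and predictable variance at most $2/\Lambda$. By Freedman's inequality, w.h.p.
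$$|Z_u(t)-\bar Z_u(t)|=O(\kappa^3\log n)\qquad\text{for all }u\text{ and }1\le t\le n^2. \tag{8}$$

By (7), outside a set of volume $O(\nu)$ we have $\bar Z_u(10t^*)\ge\int_{t^*}^{10t^*}y_u\,ds/s\ge2$. With (8), this proves (ii).

*Part (iii).* An event on $\{u,v\}$ changes the sum of the squares of all $y$-values by at most $6\theta-(y_u-y_v)^2/2$. So, for $t\in[\Lambda/2,n^2]$, the total of $(y_u-y_v)^2$ over events up to time $t$ is at most $12\theta t$. Passing to the compensator again,
$$\int_0^t\operatorname*{avg}_{\{u,v\}\in E}(y_u(s)-y_v(s))^2\,ds=O(\theta t).$$
Cauchy–Schwarz on each dyadic time interval now gives
$$\operatorname*{avg}_{\{u,v\}\in E}\ \sup_{t\le n^2}|\bar Z_u(t)-\bar Z_v(t)|=O(\sqrt\theta\log n)=O(\kappa^2\log n).$$
Hence the supremum is at most $\kappa/(4\log n)$ on all but an $O(\nu)$ fraction of the edges.

Take such an edge with $\tau_u\le\tau_v$ and $\tau_u\le10t^*$. By definition, $\bar Z_v(e^\kappa t)\ge e^{\kappa/\log n}\bar Z_v(t)$. Together with (8), this yields
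$$Z_v(e^\kappa\tau_u)\ge\Big(1+\frac\kappa{\log n}\Big)\Big(1-\frac\kappa{4\log n}\Big)-O(\kappa^3\log n)\ge1 .$$
So $\tau_v\le e^\kappa\tau_u$. In view of (ii), this proves (iii). $\square$

From now on, condition on a clock process that satisfies Lemma 11.

Divide the axis of $\log\tau$ into intervals of length $\sigma$. By averaging over shifts, we can arrange that the nodes within $3\kappa T$ of an endpoint have volume at most $6\nu$. For each interval with left endpoint $\log\tau_B\le\log(10t^*)$, the nodes that fire in it form a *band* $B$. A band node is *core* if it is farther than $3\kappa T$ from both endpoints.

On a band $B$, set
$$\omega_u=\tau_B\pi_u,\qquad W_{uv}=\tau_Bw\,\psi_{uv},\qquad\psi_{uv}=\psi\big(|\log(\tau_u/\tau_v)|\big)\,\mathbf 1_{\{u,v\}\in E}.$$
Lemma 11(i) gives $n_u=(1\pm O(\sigma))\omega_u$, and (3) holds because $n_u>\Lambda$. Core nodes have volume $1-O(\nu)$ and finish by time $25t^*$. All but an $O(\nu)$ fraction of the edges join two core nodes of one band and have $\psi_{uv}=1$.

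The *modified execution* is the one that ignores every data event not internal to a band.

**Lemma 12.** Core nodes get the same labels in the real and the modified execution. The modified execution is accurate on every band.

*Proof.* A running node has $c_u(t)=(1\pm3\kappa^3)t/\tau_u$. Consider a time at which a band node $u$ is in the middle third of a slot, and let $v$ be a neighbor.

If $v$ is not running, then $|\log(\tau_u/\tau_v)|\ge1/(10T)$, so $\psi_{uv}=0$. If $v$ is running, the factor $\psi$ in (2) equals $\psi_{uv}\pm O(\kappa^2)$. When that factor is positive, $v$ is in the same slot as $u$, and $|\log(\tau_u/\tau_v)|\le3\kappa$.

The execution is thus equivalent to $T$ synchronous steps. Different pairs of a node and a step use disjoint portions of the data processes, which are independent. In one step, influence travels at most $3\kappa$ along the axis of $\log\tau$. This proves the first claim.

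Now fix a band and a step. The middle third of the slot at $u$ lasts $(1\pm O(T\kappa^3))\tau_u/(3T)$. So, given $x$, the mean increment of $x_u$ is
$$\sum_{v\in U_i,\ v\sim u}\frac{w}{4\pi_u}\big(\psi_{uv}\pm O(\kappa^2)\big)(x_v-x_u).$$
In the coordinates $z$, the difference from the exact step is a fixed matrix. Its entries are dominated by $O(\kappa^2)$ times those of the identity plus the normalized adjacency matrix of $G$. Its operator norm is therefore $O(\kappa^2)$.

Given $z$, the fluctuations around the mean are centered and independent across nodes. In the coordinates $z$, their variance at $u$ is at most
$$O(T)\sum_{v\in B,\ v\sim u}\frac{\tau_Bw}{\omega_u}\Big(\frac{z_v^2}{\omega_v}+\frac{z_u^2}{\omega_u}\Big).$$
As a function of $(z_v^2)_v$, this is multiplication by a symmetric nonnegative matrix with row sums $O(T/\Lambda)$. Such a matrix has norm $O(T/\Lambda)$ on every $\ell_{p/2}$. The fluctuation vector thus has $\|\cdot\|_p$-norm $O(\sqrt{T/\Lambda})\|z\|_p$.

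Both $\kappa^2$ and $\sqrt{T/\Lambda}$ are $o(\sigma)$. Rounding contributes $o(\sigma n^{-20})$. $\square$

### 4.5 Wrapping up: The volume of unlucky nodes

*Proof of Theorem 3.* Consider one run of Bit in the modified execution, and write $\chi_u=\operatorname{sgn}(\mathrm{out}_u)$. Place the profiles of different bands in orthogonal spaces. Profiles are nonzero because $f>0$ on $[0,1/2]$, so we may set $\hat X_u=X_u/|X_u|$.

Dividing an estimate for a band by $\tau_B$ turns $\omega$ into $\pi$ and $W_{uv}$ into $w\psi_{uv}$. We can then add the estimates over all bands. Sums below range over band nodes.

Fix a partition that cuts a fraction $\varphi\le c\varepsilon^{12}$ of the edges. For $u$ in band $B$, let $P_u=P_{C(u)\cap B}$ and
$$t_u=(1+e_u)^2-|P_uX_u|^2\ge0 .$$
Sum Lemma 8(ii) over all sets $C\cap B$, with $\beta=\sqrt{(\varphi+\nu)/\rho}$. Together with Lemma 10, this gives
$$\sum_u\pi_u\,\mathbb Et_u=O(\beta).$$
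The definitions also imply $|\hat X_u-X_u|\le e_u+t_u$ and $|X_u-P_uX_u|^2\le t_u$.

Define
$$\mathrm{err}(u)=\mathbb E|\hat X_u-X_u|+\mathbb E|\hat X_u-P_u\hat X_u|+2\,\mathbb P(\chi_u\ne\operatorname{sgn}\xi_u).$$
A sign error requires $|X_u|\le1/2$, or $|\xi_u|\le2\sqrt\nu\,|X_u|$, or $|\mathrm{out}_u-\xi_u|>\sqrt\nu$. The first event has probability at most $2\mathbb E|\hat X_u-X_u|$, and the second has probability $O(\sqrt\nu)$. By Lemma 10, the probabilities of the third have $\pi$-weighted sum $O(\nu)$. Consequently
$$\sum_u\pi_u\,\mathrm{err}(u)=O(\sqrt\beta)\le\varepsilon^2/10, \tag{9}$$
provided that $c$ is small enough in terms of $C_0$.

Call a core node *lucky* if $\mathrm{err}(u)\le\varepsilon/3$, and let $V_0$ be the set of lucky nodes. By (9), $\pi(V_0)\ge1-\varepsilon$.

Given the clock process, the $m$ runs of Bit are independent. The bounds above hold for each run, and we take all expectations to include a uniformly random choice of run. By Hoeffding's inequality, w.h.p.
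$$|\mathrm{corr}(u,v)-\mathbb E\chi_u\chi_v|\le\varepsilon/3\qquad\text{for all core }u,v. \tag{10}$$
This event does not involve the partition, so what follows holds for all partitions at once.

By Sheppard's formula, given the retirement history, the signs of $\xi_u$ and $\xi_v$ have correlation $\frac2\pi\arcsin\langle\hat X_u,\hat X_v\rangle$. This number is at least $1-|\hat X_u-\hat X_v|$, and its absolute value is at most $|\langle\hat X_u,\hat X_v\rangle|$.

*Part (b).* We have
$$|\langle\hat X_u,\hat X_v\rangle|\le|\langle P_u\hat X_u,X_v\rangle|+|\hat X_u-P_u\hat X_u|+|\hat X_v-X_v| .$$
For $u,v\in V_0$, this and (10) give $|\mathrm{corr}(u,v)|\le\mathbb E|\langle P_u\hat X_u,X_v\rangle|+\varepsilon$. By Jensen's inequality and Lemma 8(i),
$$\sum_{v\in V_0}\pi_v\big(|\mathrm{corr}(u,v)|-\varepsilon\big)_+^2\le\mathbb E\sum_v\pi_v\langle P_u\hat X_u,X_v\rangle^2\le\pi(C(u)).$$

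*Part (a).* Use the trivial partition $\{V\}$. For core nodes $u,v$,
$$1-\mathrm{corr}(u,v)\le\mathbb E|X_u-X_v|+\mathrm{err}(u)+\mathrm{err}(v)+\varepsilon/3 .$$
All but an $O(\nu)$ fraction of the edges join core nodes of one band and have $\psi_{uv}=1$. By Lemmas 7 and 10, Cauchy–Schwarz and (9), the average of $1-\mathrm{corr}(u,v)$ over all edges is at most
$$O(\rho^{1/4})+\varepsilon^2/5+\varepsilon/3+O(\nu).$$
This is at most $\varepsilon$ when $C_0$ is large.

*Time and registers.* W.h.p. at most $50t^*$ rounds occur by time $25t^*$. By then the labels of core nodes are final, and no other labels were used above.

The values being averaged in the modified execution have second moments $O(n^3)$, by accuracy and $a_{ij}\le2n^2$. So w.h.p. all of them are at most $n^4$. W.h.p. there are also at most $n^2$ events by time $25t^*$. The cap of $n^{20}$ is then never reached before the core nodes finish. $\square$

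## 5 Future works

We have not tried to optimize the running time, and it is natural to ask whether $O(n\log n)$ interactions suffice on every graph. A second question is the best polynomial that can replace $\varepsilon^{12}$ in Theorem 3. Finally, the protocol relies on a clean initial state. A self-stabilizing version could follow communities that split and merge over time.

## A Standard inequalities

**Markov's polynomial inequality.** A real polynomial $f$ of degree $D$ satisfies $\max|f'|\le(2D^2/\ell)\max|f|$ on any interval of length $\ell$.

**Freedman's inequality** (see [19] for continuous time). Let $M_t$ be a martingale with $M_0=0$, jumps at most $a$ in absolute value, and predictable variance at most $v$. Then
$$\mathbb P\Big(\sup_t|M_t|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(v+ax)}\Big).$$

**Passing to the compensator.** Let $S_t$ be a sum of predictable $[0,1]$-valued marks over the points of finitely many independent Poisson processes, and let $A_t$ be its compensator. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the process $\exp(A_t/2-S_t)$ is a supermartingale. Hence $A_t\le2S_t+\log^2n$ for all $t$, except with probability at most $e^{-(\log^2n)/2}$.
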